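# Push, Pop, Repeat: Tight Depth Bounds for Stack-Augmented Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaStack (Nguyen et al., 2026) equips DeltaNet with a stack that can be evaluated in parallel. It is known to recognize bounded-depth Dyck languages, and the case of general deterministic context-free languages (DCFLs) was left open. We extend the guarantee to every well-matched visibly pushdown language. One fixed block of layers, repeated $2r+1$ times, handles all inputs of Strahler number at most $r$, so $O(\log n)$ layers suffice at length $n$. The weights and the sharpness of the soft pointer are independent of length and nesting depth. We also prove a matching lower bound. With finite precision and hard stack operations, modular arithmetic with brackets requires more than $r/5$ layers, at any width and with any number of stacks. Finally, we answer the open question negatively, even for soft operations in exact real arithmetic: for every $\varepsilon>0$, some DCFL requires networks of size $\Omega(n^{1/4-\varepsilon})$. Both lower bounds are unconditional.

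## 1. Introduction

A pushdown automaton chooses its next move after looking at its stack. DeltaStack gives up this feedback to gain parallelism: the commands of each stack are computed by earlier layers. Theorem 4.4 of Nguyen et al. (2026) shows that one such layer still recognizes $\mathrm{Dyck}_{k,D}$, the balanced words with $k$ bracket types and nesting depth at most $D$.

**From Matching to Evaluation.** A Dyck recognizer only stores input symbols. To evaluate an expression, a model must store results that were themselves computed from stored results. Nguyen et al. report 94.3% accuracy on their Dyck task but 35.2% on modular arithmetic with brackets. They suggest optimization as the cause, and they list a guarantee for all DCFLs as future work.

**Our Approach.** We measure the cost of the missing feedback by the *Strahler number* of the input, the height of the largest complete binary tree embedded in its bracket structure. Stack capacity takes care of nesting, while repeated branching has to be paid for in layers.

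We prove three results:

- **Visibly pushdown languages.** Every well-matched visibly pushdown language is recognized with $O(r+1)$ weight-tied layers on inputs of Strahler number at most $r$ (Theorem 4.3).
- **Optimal depth.** For finite-precision networks with hard stack operations, $\Theta(r)$ layers are necessary and sufficient for modular arithmetic with brackets (Theorem 4.5).
- **General DCFLs.** No fixed DeltaStack recognizes a certain DCFL, and polylogarithmic growth in width and depth does not help (Theorem 4.6).

## 2. Related work

**Hierarchy in Sequence Models.** Dyck constructions exist for RNNs (Hewitt et al., 2020), Transformers (Yao et al., 2021) and DeltaStack. Jerad et al. (2026) recognize all context-free languages with log-precision Transformers, using $O(\log n)$ loops and $O(n^6)$ padding. They also evaluate postfix Boolean formulas with $O(\log n)$ loops. Our construction uses no padding, and its depth adapts to the branching of the input.

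**Linear RNNs.** Grazzi et al. (2025) simulate automata by linear RNNs through the decomposition of Krohn and Rhodes (1965). Peng et al. (2025), Siems et al. (2025) and Merrill et al. (2026) spread a block of transitions over several time steps. Our Lemma A.2 combines these known ideas. Merrill et al. also place linear RNNs in $\mathsf{PNC}^1$. A bound of that kind cannot exclude visibly pushdown languages, which lie in $\mathsf{NC}^1$. Zubić et al. (2026) trade depth against state size in stack-free models. Our depth lower bound holds at every width and in the presence of unbounded stacks.

**Trees and Real-Time Machines.** The Strahler number counts the registers needed to evaluate an expression (Ershov, 1958). Handling one Strahler level per round also underlies Newton iteration for grammars (Esparza et al., 2010). The closest precedent for Theorem 4.5 is that wreath products of path algebras cannot evaluate Boolean expressions (Bojańczyk et al., 2012). Those components follow the input tree, whereas our stacks may move arbitrarily. Hiding brackets from an automaton inside idempotent powers is an idea of Kopczyński (2016). Theorem 4.6 builds on the observation that DCFLs need not be recognizable in real time (Rosenberg, 1967), and on the use of VC dimension against analog recognizers (Moore, 1998).

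## 3. Background

### 3.1. DeltaStack

A head has dimension $d$, capacity $s$ and sharpness $\gamma$. From its input $\mathbf x_t$ it computes $\mathbf q_t,\mathbf k_t,\mathbf v_t\in\mathbb R^d$, a step size $\beta_t\in[0,2]$, and a distribution $\alpha_t$ over push, pop and no-op. Starting from $\mathbf J_0=0$ and $\mathbf S_0=0$, it runs

$$p_t=p_{t-1}+\alpha_t^{\rm push}-\alpha_t^{\rm pop},\qquad \mathbf p_t=\phi(p_t),\qquad \phi(p)[i]=\frac{e^{-\gamma|i-p|}}{\sum_{j=0}^{s-1}e^{-\gamma|j-p|}},\tag{1}$$

$$\mathbf J_t=\mathbf J_{t-1}(\mathbf I-\alpha_t^{\rm pop}\mathbf p_{t-1}\mathbf p_{t-1}^\top)(\mathbf I-\alpha_t^{\rm push}\mathbf p_t\mathbf p_t^\top)+\alpha_t^{\rm push}\mathbf v_t\mathbf p_t^\top,\qquad \mathbf v_t^{\rm read}=\mathbf J_t\mathbf p_t,\tag{2}$$

$$\mathbf S_t=\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)+\beta_t(\mathbf v_t-\mathbf v_{t-1}^{\rm read})\mathbf k_t^\top,\qquad \mathbf o_t=\mathbf S_t\mathbf q_t.\tag{3}$$

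We say that position $t$ *reads* $\mathbf v_{t-1}^{\rm read}$. The initial pointer $p_0$ is a fixed integer, equal to $-1$ in our constructions. The value $\gamma=\infty$ denotes the limit in (1). Clamping $p$ to $[0,s-1]$ does not change $\phi(p)$.

A layer runs several heads and applies an MLP to $\mathbf x_t$ and their outputs. A *block* is a finite sequence of layers. A network receives $\mathrm{BOS}\,w\,\mathrm{EOS}$ and answers at EOS.

A network is **discrete** if its actions are one-hot, $\gamma=\infty$, and all $\mathbf x_t$ and $\mathbf S_t$ range over a finite set independent of the input and the capacity. Pointers remain exact integers. This is the idealized stack used in the proof of Nguyen et al., combined with finite precision.

### 3.2. Visibly Pushdown Languages

The alphabet is divided into *calls*, *returns* and *internal* letters. A word is *well-matched* if its calls and returns balance. A visibly pushdown automaton pushes one symbol at each call, pops one at each return, and otherwise ignores its stack. Such automata can be determinized (Alur & Madhusudan, 2004). A *well-matched VPL* is a set of well-matched words accepted by one. Examples include Dyck languages, serialized regular tree languages, and arithmetic expressions with a given value modulo $m$.

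The tree of a well-matched word has a root and one further node for each matched pair, arranged by nesting. A leaf has Strahler number $0$. Any other node takes the largest number among its children, plus one if that maximum occurs at least twice. Write $\operatorname{st}(w)$ for the number at the root. A tree with number $r$ has height at least $r$ and at least $2^r$ leaves, so nonempty words satisfy

$$\operatorname{st}(w)\le\min\{\operatorname{depth}(w),\ \log_2|w|\}.\tag{4}$$

## 4. Methodology

### 4.1. Lookup with a moving pointer

A *lookup head* pushes a nonzero guard at BOS. At each call it pushes a *call code*, which differs from zero and from the guard. It pops at returns and is otherwise idle. A word *passes* if every return reads a call code and EOS reads the guard.

**Lemma 4.1.** *Let $\gamma=\infty$ and $s=D+1$ with $D\ge1$. A word passes if and only if it is well-matched and has depth at most $D$. In that case, each return reads the code pushed by its matching call.*

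*Proof.* If the pointer stays in $[0,D]$ after BOS, the head is an ordinary stack and the claim is immediate. If it first leaves this interval downward, the responsible return reads the guard.

Suppose it first leaves upward. While $p\ge D$, all accesses go to cell $D$, which never holds the guard. So the word fails at EOS unless the pointer later drops below $D$. The first return that causes such a drop follows, apart from idle steps, a pop from $D+1$ to $D$. That pop erased cell $D$, so the return reads zero. $\square$

### 4.2. Evaluation in rounds

Suppose all subexpressions below some level of branching have been evaluated. A lookup head can store these known values. If an operation has just one unknown argument, that argument is the most recent unknown subexpression, so its value can be carried in a single register. A lookup followed by a finite automaton therefore advances the evaluation by one level. Appendix A makes this precise.

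### 4.3. Theory

#### 4.3.1. DYCK LANGUAGE

We first recover the earlier theorem, with head dimension $1$ in place of $\lceil\log_2k\rceil+2$. A second layer removes its need for a hard pointer and an exact zero test.

**Proposition 4.2.** *With capacity $D+1$, one-hot actions and weights independent of $D$, the language $\mathrm{Dyck}_{k,D}$ is recognized by each of the following:*

1. *one head of dimension $1$ with $\gamma=\infty$, accepting when its final output is zero;*
2. *two layers with any $\gamma\in[5,\infty]$ and output in $\{0,1\}$.*

#### 4.3.2. VISIBLY PUSHDOWN LANGUAGES

**Theorem 4.3.** *For every well-matched VPL $\mathcal L$ there are DeltaStack blocks $\mathsf{In}$, $\mathsf{Loop}$ and $\mathsf{Out}$, with one-hot actions, such that the following holds. For all $r\ge0$, $D\ge1$ and $\gamma\in[5,\infty]$, the network*

$$\mathsf{Out}\circ\mathsf{Loop}^{\,2r+1}\circ\mathsf{In}$$

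*with capacity $D+1$ outputs:*

- *$1$ on every $w\in\mathcal L$ with depth at most $D$ and $\operatorname{st}(w)\le r$;*
- *$0$ on every word outside $\mathcal L$, and on every word of depth greater than $D$.*

*For $\gamma=\infty$ the network is discrete.*

*Remark* 4.4. Appendix A proves both statements. Theorem 4.3 has the following consequences.

- **Logarithmic depth.** By (4), $O(\min\{D,\log n\})$ layers decide the depth-$D$ part of $\mathcal L$ on all words of length at most $n$.
- **Length generalization.** For fixed $r$, one network handles arbitrary lengths and nesting depths. Only its capacity has to grow.
- **Soft pointers.** The Laplacian kernel may be used at the absolute sharpness $\gamma=5$. Interference between cells does not accumulate over time.

#### 4.3.3. A MATCHING LOWER BOUND

Consider parenthesized expressions over $0,1,+,\times$ in the usual infix syntax.

**Theorem 4.5.** *For every discrete $L$-layer DeltaStack there are two expressions, with integer values $0$ and $1$ and Strahler number at most $5L$, on which it gives the same output for all sufficiently large capacities.*

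*Consequently, for each fixed $m\ge2$, the least number of layers with which a discrete network evaluates modulo $m$ all expressions of Strahler number at most $r$, given enough capacity, is $\Theta(r)$.*

The second statement follows from the first and from Theorem 4.3, applied to the $m$ residues in parallel. Appendix B proves the first. The proof permits any deterministic rounding in (3) and arbitrary position-wise maps. It also applies to Boolean formulas, by reading $+$ and $\times$ as $\vee$ and $\wedge$.

#### 4.3.4. DETERMINISTIC CONTEXT-FREE LANGUAGES

We now allow exact real arithmetic, arbitrary action distributions and any $\gamma\in(0,\infty]$. Position-wise maps, including the final decision, may use real constants, $+,-,\times,/$, square roots, $\exp$, $\log$ and sign tests. This covers softmax, ReLU, SiLU and normalization.

A network has *size* at most $P$ if it performs at most $P$ such operations per token outside (1)–(2), and its matrices $\mathbf S$ have at most $P$ entries in total. Repeated layers count each time they run. Stack capacity is free.

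**Theorem 4.6.** *For every $\varepsilon>0$ there is a DCFL $\mathcal K$ such that any DeltaStack, of any capacity, that decides $\mathcal K$ on all words of length at most $n$ has size $\Omega(n^{1/4-\varepsilon})$.*

The proof is in Appendix C.

## 5. Discussion and Limitations

**Scope of the Construction.** The number of layers inside each block depends on the language. As in the original theorem, actions are one-hot. For finite $\gamma$ and bounded input length, continuity gives the same decisions with sufficiently large softmax logits. We do not claim that one choice of logits works at all lengths.

**Scope of the Lower Bounds.** Theorem 4.5 is tight in $r$, not necessarily in $n$. Its expressions can be very long, so it does not by itself explain errors at benchmark lengths. It also concerns only discrete networks. Theorem 4.6 covers the real-valued architecture, but the automaton for its language pops many symbols per input letter. We leave open whether real-valued networks of fixed depth can recognize every well-matched VPL.

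## 6. Conclusion

DeltaStack can evaluate every finite-state property of a nested input, with a number of layers proportional to the input's Strahler number. For discrete networks this dependence is optimal, and extra width or extra stacks cannot replace it. The guarantee does not extend to all DCFLs, even in exact arithmetic.

## References

- Alur, R., Madhusudan, P. Visibly pushdown languages. STOC, 2004.
- Bojańczyk, M., Straubing, H., Walukiewicz, I. Wreath products of forest algebras, with applications to tree logics. LMCS, 2012.
- Ershov, A. On programming of arithmetic operations. CACM, 1958.
- Esparza, J., Kiefer, S., Luttenberger, M. Newtonian program analysis. JACM, 2010.
- Grazzi, R., et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.
- Hewitt, J., et al. RNNs can generate bounded hierarchical languages with optimal memory. EMNLP, 2020.
- Jerad, S., et al. Context-free recognition with transformers. arXiv:2601.01754, 2026.
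- Karpinski, M., Macintyre, A. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. JCSS, 1997.
- Khovanskii, A. *Fewnomials.* AMS, 1991.
- Kopczyński, E. Invisible pushdown languages. LICS, 2016.
- Krohn, K., Rhodes, J. Algebraic theory of machines I. Trans. AMS, 1965.
- Merrill, W., et al. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- Moore, C. Dynamical recognizers: real-time language recognition by analog computers. TCS, 1998.
- Nguyen, A. T., Momeni, S., Chaubey, A., Xiao, C., Liu, B. Push, pop, parallelize: stack-augmented linear attention via the delta rule. ICML, 2026.
- Peng, B., et al. RWKV-7 "Goose" with expressive dynamic state evolution. 2025.
- Rosenberg, A. Real-time definable languages. JACM, 1967.
- Siems, J., et al. DeltaProduct: improving state-tracking in linear RNNs via Householder products. 2025.
- Yao, S., et al. Self-attention networks can process bounded hierarchical languages. ACL, 2021.
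- Zubić, N., et al. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

# A. Proof for Theorem 4.3

Between layers, each position carries the one-hot code of a symbol from a finite alphabet. Head parameters can then be arbitrary functions of that symbol. A ReLU MLP can implement any function on a finite set, so we describe the MLPs by tables.

## A.1. Preliminaries: Soft Pointers and Finite Automata

**Lemma A.1.** *Let actions be one-hot, $\|\mathbf v_t\|_\infty\le1$ and $\gamma\ge5$. For every capacity and every command sequence, each read is within $2/9$, in the maximum norm, of the corresponding read at $\gamma=\infty$.*

*Proof.* Pointers are integers, so each pointer vector is one of $\phi_i=\phi(i)$ with $0\le i<s$. Put $\kappa=(1+e^{-\gamma})/(1-e^{-\gamma})<1.015$. The denominator of $\phi_i$ lies in $[1,\kappa]$. Hence $\phi_i[i]\ge1/\kappa$, and $\sum_i\phi_i[l]\le\kappa$ for every $l$.

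The nonnegative matrix $G_{ij}=\langle\phi_i,\phi_j\rangle$ therefore has row sums at most $\kappa$ and diagonal entries in $[\kappa^{-2},1]$. In the maximum row-sum norm,

$$\|G-I\|_\infty\le\kappa+1-2\kappa^{-2}<1/10.$$

Represent one row of $\mathbf J$ as $\sum_i c_i\phi_i^\top$, starting with $c=0$. A read at address $i$ gives $(Gc)_i$. A push writes some $v\in[-1,1]$, and a pop writes $v=0$. By (2), a write at address $i$ changes only $c_i$:

$$c_i\leftarrow c_i+v-(Gc)_i=v-((G-I)c)_i.$$

By induction, $\|c\|_\infty\le10/9$, and each $c_i$ is within $1/9$ of the content of cell $i$ at $\gamma=\infty$. Finally, $|(Gc)_i-c_i|\le1/9$. $\square$

Give a lookup head one-hot codes, with $\beta_t=1$ and $\mathbf k_t=\mathbf q_t=\mathbf e_1$. Then $\mathbf v_t-\mathbf o_t=\mathbf v^{\rm read}_{t-1}$. The MLP rounds each coordinate using

$$z\mapsto\operatorname{ReLU}(2z-\tfrac12)-\operatorname{ReLU}(2z-\tfrac32),$$

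and by Lemma A.1 it obtains the hard read exactly. All other stacks below are idle, so we may assume $\gamma=\infty$ from now on.

**Lemma A.2.** *For every finite automaton there is a discrete block, with idle stacks, that annotates each position with the automaton's states before and after that position.*

*Proof.* Copies of a head with different queries expose all columns of $\mathbf S_t$. We build the simulation in five steps.

1. **Registers.** With $\mathbf k=\mathbf e_j$ and $\beta=1$, column $j$ is overwritten by $\mathbf v$. With $\beta=0$, nothing changes.

2. **Transpositions.** With $\mathbf k=(\mathbf e_i-\mathbf e_j)/\sqrt2$, $\mathbf v=-\mathbf k$ and $\beta=2$, we get $\mathbf S_t+\mathbf I=(\mathbf S_{t-1}+\mathbf I)(\mathbf I-2\mathbf k\mathbf k^\top)$. Thus $\mathbf S_t+\mathbf I$ tracks a product of transpositions. In particular, a layer can toggle a bit.

3. **Clock and buffer.** A binary digit of $t$ changes exactly when all lower digits of $t$ are zero. So for any fixed power of two $m$, successive layers compute $t\bmod 2m$. Writing the current symbol into register $t\bmod 2m$ then exposes the last $2m$ symbols in order.

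4. **Permutations.** To multiply permutations of a set $Q$, take $m\ge|Q|$ and cut time into intervals of length $m$. The product over an interval factors into $m$ transpositions or identities. Apply these one at a time during the next interval, using the buffer. The MLP supplies the factors not yet applied and the product over the current partial interval.

5. **Arbitrary maps.** Suppose $q_t=f_t(q_{t-1})$, where the current symbol specifies $f_t:Q\to Q$. We use induction on $|Q|$, the case $|Q|=1$ being trivial. Choose $\bar q_0\ne q_0$. If $f_t$ is bijective, set $\bar q_t=f_t(\bar q_{t-1})$. Otherwise let $\bar q_t$ be the least state outside its image. Then $\bar q_t\ne q_t$ for all $t$.

   Let $\pi_t$ be the composition of the bijective maps seen so far, computed by step 4. At each non-bijective step, store $\pi_t^{-1}(\bar q_t)$ in a register. Applying $\pi_t$ to the register's content, or to $\bar q_0$ if it is still empty, yields $\bar q_t$ at every position. The buffer provides $\bar q_{t-1}$.

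   Fix bijections $\iota_q:Q\setminus\{q\}\to\{1,\dots,|Q|-1\}$. The state $\iota_{\bar q_t}(q_t)$ evolves under the maps $\iota_{\bar q_t}\circ f_t\circ\iota_{\bar q_{t-1}}^{-1}$, which are well defined and now known at each position. Induction gives $q_t$, and the buffer gives $q_{t-1}$.

Each $\mathbf S_t$ holds symbol codes or a permutation matrix minus $\mathbf I$, so it takes finitely many values. $\square$

## A.2. Constructive Proof

**Representation.** Fix a deterministic automaton for $\mathcal L$ with state set $Q$. A well-matched word $u$ induces a map $\langle u\rangle:Q\to Q$ that is independent of the stack beneath it. For an internal letter $c$, the map $\langle uc\rangle$ is determined by $\langle u\rangle$ and $c$. For a call $a$, a return $b$ and well-matched $v$, the map $\langle uavb\rangle$ is determined by $\langle u\rangle,a,\langle v\rangle,b$.

Let $x\oplus y$ be $\max(x,y)$ if $x\ne y$, and $x+1$ if $x=y$. Define a rank by

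$$\rho(\epsilon)=0,\qquad\rho(uc)=\rho(u),\qquad\rho(uavb)=\rho(u)\oplus\rho(v).$$

We claim that

$$\rho(u)\le2\operatorname{st}(u)+1.\tag{5}$$

Let $r=\operatorname{st}(u)$. The rank of $u$ is obtained by starting at $0$ and combining, with $\oplus$, the ranks of the interiors of its top-level pairs. By induction, these ranks are at most $2r-1$, apart from at most one, which is at most $2r+1$. The running value is therefore at most $2r$ before the exception, and at most $2r+1$ from then on. This proves (5).

Now let $w$ be well-matched, and number BOS as position $0$. Let $u_t$ be the longest well-matched suffix of $w_1\cdots w_t$, and put $\rho_t=\rho(u_t)$. There are three cases:

- At BOS and at calls, $u_t=\epsilon$.
- At an internal letter, $u_t=u_{t-1}w_t$. We call position $t-1$ the *argument* of $t$.
- At a return matched with position $i$, we have $u_t=u_{i-1}w_iu_{t-1}w_t$. The arguments are $i-1$ and $t-1$.

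In the last case, unfolding $u_{t-1}$ by these rules visits every position from $i$ to $t-1$. Since an argument never has larger rank than its parent,

$$\rho_l\le\rho_{t-1}\qquad(i\le l\le t-1).\tag{6}$$

Set $y_t^j=\langle u_t\rangle$ if $\rho_t\le j$, and $y_t^j={?}$ otherwise.

**Initialization.** The block $\mathsf{In}$ runs a lookup head and records with an automaton whether the word passes. All later layers preserve this flag and the original letters. The block also computes $y^0$ with an automaton. That automaton resets to the identity at BOS and at calls, and resets to $?$ at returns. At internal letters it applies the transition, leaving $?$ unchanged.

**Dynamics.** The block $\mathsf{Loop}$ turns $y=y^{j-1}$ into $y'=y^j$, for any $j\ge1$. It first makes $y_{t-1}$ available at position $t$, by Lemma A.2. A lookup head then pushes $(w_i,y_{i-1})$ at each call $i$. Every position now knows the $y$-values of its arguments, and every return knows its call letter.

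Finally, the block runs an automaton with one register. The register holds the value of $y'$ at the most recent position with $y={?}$. If $y_t\ne{?}$, the automaton copies $y_t$. Otherwise it proceeds as follows, and stores the result in the register:

1. If no argument has $y={?}$, it computes $\langle u_t\rangle$ from the arguments.
2. If two arguments have $y={?}$, it outputs $?$.
3. If exactly one argument has $y={?}$, it uses the register in place of that argument. It outputs $?$ if the register holds $?$.

These rules do not depend on $j$, so every round uses the same weights.

**Correctness.** Assume that the word passes, so that lookups are correct by Lemma 4.1. We show $y'_t=y^j_t$ by induction on $t$. Copying is correct when $y_t\neq{?}$. Otherwise $\rho_t\ge j\ge1$, so $t$ is an internal letter or a return.

In case 1, the arguments have rank below $j$, so $\rho_t\le j$. In case 2, both have rank at least $j$, so $\rho_t>j$.

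In case 3, $\rho_t$ equals the rank of the unknown argument. It remains to check that this argument is the most recent position with $y={?}$. That is clear if the argument is $t-1$. If it is $i-1$, then $\rho_{t-1}<j$, and (6) shows that all positions from $i$ to $t-1$ are known.

By (5), if $\operatorname{st}(w)\le r$, then $2r+1$ rounds produce $\langle w\rangle$ at position $|w|$. In every case that position holds either $\langle w\rangle$ or $?$. The block $\mathsf{Out}$ outputs $1$ exactly when the word passed and this entry is a map taking the initial state to an accepting state.

Words that fail are rejected by the flag. We complete all tables arbitrarily on such words, so all activations stay in a finite set. $\square$

## A.3. Proof for Proposition 4.2

For part 1, use a lookup head with scalar key and query equal to $1$. Set $v=j$ on both brackets of type $j$, and $v=k+1$ on BOS and EOS. Let $\mu=1/(k+3)$. Use $\beta=1-\mu$ at closing brackets and EOS, and $\beta=0$ elsewhere.

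At the positions with $\beta\neq0$, the residuals $v_t-v^{\rm read}_{t-1}$ are integers of magnitude at most $k+1$. By Lemma 4.1, they all vanish exactly when $w\in\mathrm{Dyck}_{k,D}$. The final output is their geometrically weighted sum. As in the argument of Nguyen et al., the last nonzero residual dominates the earlier ones, because $(k+1)\mu/(1-\mu)<1$.

For part 2, the first layer performs a rounded lookup. It flags each return that does not read its own type, and it flags EOS if the guard is not read. The second layer sets a register at every flag, and accepts if the register was never set. $\square$

# B. Proof for Theorem 4.5

We rewrite expressions, preserving their values, until the output of a layer is just a symbol-by-symbol recoding of the original expression. We then repeat this for the next layer.

## B.1. Preliminaries: Formulas and Encodings

**Formulas.** Use the five tokens $\Delta=\{\,0,\ 1,\ [,\ |,\ ]\,\}$. A *formula* is a possibly empty sequence of terms. A *term* is $0$, $1$ or $[F_1|\cdots|F_j]$, where $j\ge1$ and the operands $F_i$ are formulas. A formula denotes the sum of its terms, and a bracket denotes the product of its operands.

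A *marked formula* is a word ${\vdash}F{\dashv}$, and the two markers also count as tokens. It becomes an ordinary expression under the substitution

| token | $\vdash$ | $0$ | $1$ | $[$ | $\vert$ | $]$ | $\dashv$ |
|---|---|---|---|---|---|---|---|
| text | BOS `0` | `+0` | `+1` | `+((0` | `)×(0` | `))` | EOS |

The tree of this expression has a root, a node for each bracket, and a node for each operand. We write $\operatorname{st}(F)$ for its Strahler number.

**Encodings.** An *encoding of cost $c$* is a word morphism $h$ that sends each ${\vdash}F{\dashv}$ to a marked formula with the same value and Strahler number at most $\operatorname{st}(F)+c$. Costs add under composition.

**Lemma B.1.** *Subdividing edges, or adding a path above the root, preserves the Strahler number. Attaching any number of trees of Strahler number at most $c$ as new children raises it by at most $c+1$.*

*Proof.* The first statement is immediate. For the second, consider a node whose old number is $r$. By induction, its old children now have numbers at most $r+c$, apart from at most one, whose number is at most $r+c+1$. Its new children have numbers at most $c$. So its own number is at most $r+c+1$. $\square$

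**Tracks.** Fix a discrete layer and a morphism $g$ from tokens to sequences of its input vectors. A *track* is the sequence of reads of one head, or the sequence of outputs of the layer. On input $g(w)$, where $w$ is a marked formula, a track splits into one segment per token of $w$.

A track is *static for $g$* if each segment is determined by its token. It is *finite-state for $g$* if each segment is determined by its token and by the state of a fixed finite automaton after the preceding tokens. A finite-state track remains finite-state for $g\circ h$, for every encoding $h$. We call a head finite-state if its track is.

**Stacks.** Each input vector gives each head a command. We take the capacity so large that the upper end is never reached, so the addressed cell is $\max(p,0)$. By *the stack* we mean the cells up to and including that one. Two observations will be used repeatedly:

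- A cell above the stack is overwritten by a push before it is read.
- The values written by a command sequence, and the pointer offsets at which they are written, do not depend on the stored contents.

For a given head, let $\delta(u)$ be the net pointer displacement on $g(u)$. Call the head *balanced* if

$$\delta(0)=\delta(1)=\delta(\,|\,)=\delta(\,[\,)+\delta(\,]\,)=0.$$

A balanced head has displacement zero on every formula.

## B.2. Eliminating the Stacks

**Lemma B.2.** *There is an encoding $h$ of cost $2$ such that every head of the layer is balanced or finite-state for $g\circ h$.*

*Proof.* The formulas $T_1=0$, $T_2=[\,]$, $T_3=[\,|\,]$ and $T_4=[\,|1]$ all have value zero. A head is balanced exactly when $\delta$ vanishes on all four. Hence, for a sufficiently large integer $j$, the formula

$$Z=T_1^{\,j}\,T_2^{\,j^2}\,T_3^{\,j^3}\,T_4^{\,j^4}$$

has $\delta(Z)\ne0$ for every unbalanced head.

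Choose an integer $K>|p_0|+|g(a)|+|g(Z)|$ for all heads and tokens $a$. Define $h(a)=aZ^{3K}$ for $a\ne{\dashv}$, and $h({\dashv})={\dashv}$. This preserves values and attaches trees of Strahler number at most $1$, so it has cost $2$. Balanced heads remain balanced.

Suppose $\delta(Z)<0$. After $h({\vdash})$ the pointer is below $-2K$. Each later segment rises less than $K$ above its start, and each segment except the last has negative displacement. So only cell $0$ is accessed from then on, and its content is a sufficient finite state.

Suppose $\delta(Z)>0$. After $h({\vdash})$ the pointer exceeds $2K$. Each segment falls less than $K$ below its start, and each segment except the last raises the pointer by more than $2K$. The top $K$ cells at the end of such a segment were therefore written by that segment. The next segment reads only these cells and cells that it writes itself. Its reads are thus determined by its token and the previous token. $\square$

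**Lemma B.3.** *There is an encoding $h$ of cost $1$ such that every head that is balanced for $g$ is finite-state for $g\circ h$.*

*Proof.* Choose an integer $K>|p_0|+|g(a)|$ for all heads and tokens, and let $N=3K$. Let $X$ consist of $N$ opening brackets and $Y$ of $N$ closing brackets. Put $Z=XY$ and $B=Y\,|\,XZ$. Define

$$h({\vdash})={\vdash}XZ,\qquad h({\dashv})=Y{\dashv},\qquad h(0)=X0Y,\qquad h(1)=X1Y,$$

$$h(\,[\,)=XX1B,\qquad h(\,|\,)=B,\qquad h(\,]\,)=YY.$$

A term $[F_1|\cdots|F_j]$ becomes an $N$-fold bracket around the operands $X1Y$ and $XZ\,h(F_i)\,Y$, for $1\le i\le j$. Since $Z$ has value zero, values are preserved. The tree changes by subdivisions, a path above the root, and attached paths. So the cost is $1$.

Fix a balanced head and let $c=\delta(\,[\,)$. Let $p^*$ be its pointer after $g({\vdash})$, so that $|p^*|<K$. At bracket height $\eta$ of the encoded formula the pointer is $p^*+c\eta$. Within the image under $g$ of one token, it moves by less than $K$.

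**Case $c=0$.** The pointer stays in a bounded interval, so the head has finitely many configurations.

**Case $c<0$.** Between $h({\vdash})$ and $h({\dashv})$ the height is at least $N$, so the pointer is negative and only cell $0$ changes. The last segment always starts at pointer $p^*+cN$. The content of cell $0$ is again a sufficient finite state.

**Case $c>0$.** When $XZ$ is run from any pointer greater than $-K$, it writes the top $K$ cells of the resulting stack itself. These cells therefore spell a fixed word $\tau$. Call a stack *ready* if its pointer exceeds $2K$ and its top $K$ cells spell $\tau$. The stack is ready after $h({\vdash})$.

Running $Z$ restores a ready stack. Indeed, $Z$ has displacement zero, it reaches no lower than the top $K$ cells, and $\tau$ already holds the values that $Z$ leaves there.

The same holds for $XWY$, where $W\in\Delta^*$ is any word with balanced brackets. If the initial pointer is $p$, then $W$ has displacement zero and keeps the pointer above $p+cN-K>p$. So the writes to cells up to $p$ are exactly those of $XY$. The image under $h$ of every term has the form $XWY$. Hence **$h(F)$ restores a ready stack, for every formula $F$.**

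We now show, by induction on formulas, that reads are determined by the current token when $h(F)$ starts from a ready stack. Each term of $F$ starts from a ready stack, say with pointer $p$. The segments $h(0)$, $h(1)$ and $h(\,[\,)$ keep the pointer above $p-K$, so their reads are fixed.

After $h(\,[\,)$, the cells from $p-K+1$ to the top spell a fixed word $\tau'$. This stack is ready, because $h(\,[\,)$ ends in $XZ$. The induction hypothesis applies to the first operand, which restores the stack. The next segment is $B$ or $YY$. It keeps the pointer above $p-K$, so its reads are determined by $\tau'$.

Moreover, $B$ has displacement zero and was the last thing run in $h(\,[\,)$. Running it again repeats the same writes and leaves $\tau'$ unchanged. The same reasoning therefore applies to every later operand.

Finally, $h({\dashv})$ always starts from the stack left by $h({\vdash})$. So the track is static. $\square$

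## B.3. Eliminating the Finite Memory

**Lemma B.4.** *For every finite automaton on tokens there are an encoding $h$ of cost $2$ and a state $q$ such that $h({\vdash})$ leads from the initial state to $q$, and $h(a)$ leads from $q$ to $q$ for every $a\in\Delta$.*

*Proof.* Choose $N\ge2$ so that the $N$-th power of every map on the state set $Q$ is idempotent. Define $X$, $Y$ and $Z=XY$ as above, with this $N$. All words $X^iY^j$ with $i,j\ge1$ act on $Q$ as $Z$ does.

For $u\in\Delta^*$, let $\widehat u$ be $u$ with $Z$ inserted after every token. Let $\operatorname{ht}(u)$ be its number of opening brackets minus its number of closing brackets.

**Hiding an arbitrary word.** Suppose $u=u_1\cdots u_j$ has height divisible by $N$. Put $e=j+\operatorname{ht}(u)/N\ge0$, and define

$$V(u)=XZu_1\,XZu_2\cdots XZu_j\,ZY^e,\qquad C(u)=[\,Z\,|\,V(u)\,]\,Z.$$

Each factor $XZu_i$ raises the height and never falls below its starting height, and $u_i$ occurs inside a bracket. The suffix $Y^e$ closes the $jN+\operatorname{ht}(u)$ brackets that remain open. Thus $V(u)$ is a formula, and $C(u)$ is a formula of value zero.

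The nodes of $V(u)$ still open after $u_j$ form a path. All other nodes lie on paths hanging from it. Each of these consists of a copy of $Z$, possibly extended by the operand or bracket closed by the following $u_i$. Consequently, both terms of $C(u)$ have trees of Strahler number at most $1$.

Since $XZ$ and $ZY^e$ act as $Z$, the word $C(u)$ acts on $Q$ exactly as $\widehat{[\,|\,u\,]}$ does.

**Returning to one state.** Let tokens act on $Q\times\mathbb Z_N$ by

$$(q,\eta)\cdot a=(q\,\widehat a,\ \eta+\operatorname{ht}(a)).$$

Let $\omega_0$ consist of the state reached after $\vdash$, with second coordinate $0$. Choose a strongly connected component $\mathcal C$ that has no outgoing edges and is reachable from $\omega_0\cdot[\,|$. Opening brackets cycle through all second coordinates, so $\mathcal C$ contains some $\omega'$ with second coordinate $1$. Put $\omega=\omega'\cdot\,]$. It lies in $\mathcal C$ and has the form $(q,0)$.

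Let $b$ replace an opening bracket by $X$ and a closing bracket by $Y$, and fix the other tokens. For each $a\in\Delta$, the state $\omega\cdot b(a)\,[\,|$ lies in $\mathcal C$. Choose a word $u_a$ leading from it to $\omega'$. Choose also a word $u_\vdash$ leading from $\omega_0\cdot[\,|$ to $\omega'$. All these words start and end at second coordinate $1$, so their heights are divisible by $N$. Define

$$h({\vdash})={\vdash}\,C(u_\vdash),\qquad h(a)=\widehat{b(a)}\,C(u_a),\qquad h({\dashv})={\dashv}.$$

These words act on $Q$ as required. The morphism only repeats brackets around terms and inserts zero-valued terms whose trees have Strahler number at most $1$. By Lemma B.1, it is an encoding of cost $2$. $\square$

## B.4. Induction over Layers

We claim that for each $\ell\le L$ there are an encoding $H_\ell$ of cost $5\ell$ and a morphism $g_\ell$ with the following property. For every marked formula $w$, the output of layer $\ell$ on the expression for $H_\ell(w)$ is $g_\ell(w)$.

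For $\ell=0$, take the identity encoding, and let $g_0$ be the substitution of Section B.1 followed by the token embedding.

Given the claim for $\ell$, apply Lemma B.2 and then Lemma B.3 to layer $\ell+1$, starting from $g_\ell$. All its heads become finite-state. Its matrices $\mathbf S$ take finitely many values and are updated from the inputs and the reads. Hence its output track is finite-state as well.

Apply Lemma B.4 to the automaton witnessing this. The output track becomes static, so it is given by a morphism $g_{\ell+1}$. If $h_1,h_2,h_3$ are the three encodings in the order chosen, set $H_{\ell+1}=H_\ell\circ h_1\circ h_2\circ h_3$. The added cost is $2+1+2=5$, which proves the claim.

The expressions for $H_L({\vdash}0{\dashv})$ and $H_L({\vdash}1{\dashv})$ have values $0$ and $1$, and Strahler number at most $5L$. On both, the output at EOS is the last vector of $g_L({\dashv})$. Every sufficiently large capacity reproduces these two runs. $\square$

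# C. Proof for Theorem 4.6

## C.1. Preliminaries: The Shattering Lemma

We use two published results.

**Theorem (Karpinski & Macintyre, 1997).** *Let $\Phi(x,\theta)$ be a Boolean combination of $\sigma$ inequalities $f_i(x,\theta)>0$, where the $f_i$ are $C^\infty$ on $\mathbb R^a\times\mathbb R^W$. Suppose that every common level set of at most $W$ functions of the form $\theta\mapsto f_i(x,\theta)$, each with its own fixed $x$, has at most $B$ connected components. Then the sets $\{x:\Phi(x,\theta)\}$ form a class of VC dimension $O(\log B+W\log 2\sigma)$.*

**Theorem (Khovanskii, 1991).** *A subset of $\mathbb R^\nu$ defined by at most $\nu$ equations of degree at most $2$ in $z_1,\dots,z_\nu,e^{z_1},\dots,e^{z_\nu}$ has $2^{O(\nu^2)}$ connected components.*

The next consequence is standard. We include a proof to cover operations that are not defined everywhere.

**Lemma C.1.** *Suppose a program has $W$ real parameters and decides its input in at most $T$ operations of the kinds listed in Section 4.3.4. Then any set of inputs that it shatters has size $O(W^2T^2)$.*

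*Proof.* Finitely many runs witness the shattering. Express all tests in the form $z>0$. Replace them by $z>\eta$, where $\eta>0$ is smaller than every positive value tested in these runs. The outcomes do not change, and no tested value now equals its threshold.

Put $\lambda(z)=\log(z^2+\xi)$ with $\xi>0$. Replace $1/z$, $\sqrt z$ and $\log z$ by $ze^{-\lambda(z)}$, $e^{\lambda(z)/4}$ and $\lambda(z)/2$, respectively. By continuity, the witnessing runs follow the same branches when $\xi$ is small enough.

The computation tree now has $2^{O(T)}$ tests, each of a function that is smooth everywhere. Consider a common level set of at most $W$ of these functions. Introduce one unknown for each intermediate result, defining $y=\lambda(z)$ by $e^y=z^2+\xi$. The level set is then a projection of a set covered by Khovanskii's theorem, with $\nu=O(WT)$. Hence $\log B=O(W^2T^2)$, and the theorem of Karpinski and Macintyre gives the bound. $\square$

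## C.2. What a Short Suffix Can See

A soft pointer touches every cell. The next lemma shows that distant cells nevertheless affect a short suffix through only two vectors per head.

**Lemma C.2.** *Fix a network of size $P$, a capacity, and $M\ge1$. There is a program with $O(PM)$ parameters and $O(PM^2)$ operations with the following property. For every prefix, some parameter setting reproduces the network's decisions on all continuations of at most $M$ tokens, including EOS.*

*Proof.* Consider one head, and let $\bar p$ be its clamped pointer after the prefix. During the continuation, the clamped pointer $\bar p'$ stays within $M$ of $\bar p$. Call the cells within $M+1$ of $\bar p$ the *window*. The other cells form a left tail and a right tail.

Suppose $\gamma$ is finite. For a cell $i$ in the left tail,

$$e^{-\gamma|i-\bar p'|}=e^{-\gamma(\bar p'-\bar p)}\,e^{-\gamma|i-\bar p|}.$$

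The right tail satisfies the same identity with the sign of $\bar p'-\bar p$ reversed. So on each tail, every pointer vector of the continuation is a multiple of the single vector $(e^{-\gamma|i-\bar p|})_i$.

Let the columns of $\mathbf U$ be the unit vectors of the window and the normalized vectors of the nonempty tails. There are at most $2M+5$ columns, and they are orthonormal. Every pointer vector of the continuation has the form $\mathbf p_t=\mathbf U\psi_t$. Multiplying (2) on the right by $\mathbf U$ shows that $\mathbf J_t\mathbf U$ obeys the same recurrence, with $\psi_t$ in place of $\mathbf p_t$. The read is $(\mathbf J_t\mathbf U)\psi_t$.

The vector $\psi_t$ is computed in $O(M)$ operations from $p_t$, $\bar p$, the window's endpoints, and the $\ell_1$ and $\ell_2$ norms of the two tail vectors. If $\gamma=\infty$, the tails have weight zero and $\psi_t$ is found by comparisons.

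As parameters, take these quantities, $\mathbf J\mathbf U$ and $\mathbf S$ at the end of the prefix, for every head, padded with zeros as needed. There are $O(PM)$ of them. Each of the at most $M$ steps costs $O(PM)$ operations. $\square$

## C.3. The Hard Language

**Construction.** Fix an integer $c>6$ with $3/(2c)\le\varepsilon$. The language $\mathcal K$ is defined by the following deterministic pushdown automaton. It pushes a word over $\{0,1,\#_1,\dots,\#_c\}$ until it reads a separator $\diamond$. It then reads letters from $\{a_1,\dots,a_c\}$. On $a_j$, it pops up to and including the topmost $\#_j$, and it rejects if there is none. It accepts if the top symbol at the end is $1$.

Fix $m\ge2$. A table of level $0$ is a bit. A table of level $j$ consists of $m$ tables of level $j-1$, separated by $\#_j$. A table of level $c$ thus holds $m^c$ freely chosen bits and has length $2m^c-1$.

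**Shattering.** After such a table and $\diamond$, consider the queries

$$a_c^{i_c}a_{c-1}^{i_{c-1}}\cdots a_1^{i_1},\qquad 0\le i_j<m.$$

The factor $a_j^{i_j}$ discards $i_j$ subtables from the topmost table of level $j$. So the $m^c$ queries select the $m^c$ different bits. By varying the table, we obtain every possible labeling of the queries.

**Counting.** Take the largest $m$ with $2m^c+cm\le n$, so that $m^c=\Theta(n)$. A network that is correct up to length $n$ realizes all these labelings. Each query, together with EOS, has at most $M=cm$ tokens. Lemmas C.1 and C.2 give

$$m^c=O\big((PM)^2(PM^2)^2\big)=O(P^4m^6).$$

Therefore $P=\Omega(n^{1/4-3/(2c)})=\Omega(n^{1/4-\varepsilon})$. $\square$
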